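# A Short Convergence Proof for Random-Subspace Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zardini showed that random-subspace sequential quadratic programming (SQP) drives the average KKT gap to zero at the rate $O(T^{-1/2})$ with high probability. We give a shorter, self-contained proof. A single number, the alignment of the sampled subspace with the span of the gradients, controls the feasibility of the subproblem, its multipliers and the stationarity residual. We bound this number by averaging one inequality over a Gaussian vector. The proof uses no $\varepsilon$-net, no Johnson–Lindenstrauss lemma and no subspace perturbation. It gives the same rate and constant under a weaker condition on the subspace dimension, and it makes the multiplier thresholds explicit.

## I. Introduction

This note concerns the smooth nonlinear program

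$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

when $n$ is large and derivatives must be estimated from function values. Zhang and Zardini [1] proposed taking each SQP step inside a random $d$-dimensional subspace, which is redrawn until the reduced subproblem is feasible and has bounded multipliers. Their main result [1, Theorem 4] is a high-probability $O(T^{-1/2})$ bound on the average Karush–Kuhn–Tucker (KKT) gap for the exact reduced model.

Their proof handles the subspace by two separate arguments. To show that a draw can be accepted, it perturbs a well-chosen subspace, corrects the resulting equality residual and invokes a theorem on bounded multipliers. To recover the full residual from its projection, it applies the concentration lemma of Dasgupta and Gupta [2] on an $\varepsilon$-net and then passes from the net to the sphere. It is natural to ask whether either construction is needed. We show that neither is.

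We make three contributions. First, we replace the perturbation argument by one dual inequality, which gives both feasibility and an explicit multiplier bound. Second, we replace the net and the concentration lemma by one comparison of Gaussian moments. The only outside facts needed for these two steps are Farkas' lemma, the KKT conditions of a convex quadratic program and the moments of a chi-square variable. Third, the shorter proof gives slightly more: the leading constant in the dimension condition drops from 32 to 8, and for large enough thresholds the acceptance probability disappears from that condition.

The ingredients come from several sources. The outline of descent, residual bounds and telescoping is that of [1], the only earlier proof known to us. Descent of the $\ell_1$ merit function along SQP steps is classical [3], as is the link between the Mangasarian–Fromovitz constraint qualification (MFCQ) and bounded multipliers [4]. Nozawa, Poirion and Takeda [5] bound the multipliers of a different random-subspace method through the least eigenvalue of a sketched Gram matrix, assuming linearly independent active gradients.

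The moment technique is also known. Barvinok [6] estimates maxima on spheres by high moments, and Harrow [7, Sec. 3] uses moments in place of nets for complex random projectors. Our Lemma 1 is a real version of Harrow's argument, applied to the complement of the sampled subspace. In it we keep only the top eigenvector of a quadratic form, as in Dixon's norm estimate [8]. Sharper embedding bounds follow from deeper random matrix theory [9], but they are not needed here.

## II. Preliminaries

Let $h$ and $g$ have $m_e$ and $m_i$ components and Jacobians $J_h$ and $J_g$. Put $m=m_e+m_i+1$. We assume $m\le n$, as [1] does implicitly (see Section V). We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product, and we omit the argument $x$ when it is clear. The KKT gap is

$$\operatorname{gap}(x;\lambda,\mu)=\max\big\{\|\nabla f+J_h^\top\lambda+J_g^\top\mu\|,\ \|h\|_\infty,\ \|[g]_+\|_\infty,\ \|\mu\odot g\|_\infty\big\}.$$

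For a penalty parameter $\tau>0$, the constraint violation and the merit function are

$$V(x)=\|h(x)\|_1+\|[g(x)]_+\|_1,\qquad \Phi(x)=f(x)+\tau V(x).$$

For $1\le d\le n$, let $\mathrm{St}(n,d)$ be the set of $n\times d$ matrices with orthonormal columns, with its rotation-invariant (Haar) probability measure.

## III. Random-Subspace SQP

Given a point $x$, a matrix $U\in\mathrm{St}(n,d)$ and $L>0$, the reduced subproblem is

$$\min_{\alpha\in\mathbb R^d}\ \nabla f^\top U\alpha+\tfrac L2\|\alpha\|^2\quad\text{s.t.}\quad h+J_hU\alpha=0,\quad g+J_gU\alpha\le0. \tag{2}$$

If it is feasible, it has a unique solution $\alpha$ and at least one multiplier $y=(\lambda,\mu)$. Throughout, we write

$$s=U\alpha,\qquad w=J_h^\top\lambda+J_g^\top\mu .$$

Then $\|s\|=\|\alpha\|$, and the KKT conditions of (2) are

$$U^\top(\nabla f+w)=-L\alpha, \tag{3}$$

$$h+J_hs=0,\qquad g+J_gs\le0,\qquad \mu\ge0,\qquad \mu\odot(g+J_gs)=0. \tag{4}$$

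We use the following consequence of (4) twice:

$$-w^\top s=\lambda^\top h+\mu^\top g\le\|y\|_\infty V(x). \tag{5}$$

**Algorithm 1** ([1]). Fix $x_0$, thresholds $\Lambda,M$ and positive parameters $L_t$ with $\bar L=\sup_tL_t<\infty$. For $t=0,1,\dots$:

1. Draw an independent Haar matrix $U$ and form (2) with $x=x_t$ and $L=L_t$.
2. Accept the draw if (2) is feasible and the returned multiplier satisfies $\|\lambda\|_\infty\le\Lambda$ and $\|\mu\|_\infty\le M$. Otherwise return to step 1.
3. Denote the accepted quantities by $U_t,s_t,\lambda_t,\mu_t$, and set $x_{t+1}=x_t+s_t$.

Any measurable rule may select the multiplier. This is the iteration analyzed in [1, Sec. IV], which likewise uses exact projected derivatives and unit steps.

## IV. Convergence Analysis

We work under the three assumptions of [1]. Let $\mathcal L=\{x:\Phi(x)\le\Phi(x_0)\}$.

**Assumption 1** (Smoothness). The set $\mathcal L$ is compact. The functions $f,h_i,g_i$ are $C^1$ on $\mathbb R^n$, and their gradients have Lipschitz constants $\ell_f,\ell_{h,i},\ell_{g,i}$ on an open set $O\supset\mathcal L$.

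**Assumption 2** (Bounded gradients). On $\mathcal L$ we have $\|\nabla f\|\le H_f$, $\|\nabla h_i\|\le H_h$ and $\|\nabla g_i\|\le H_g$.

**Assumption 3** (Uniform MFCQ). There are $\sigma_*,\gamma,R_*>0$ with the following property. At every $x\in\mathcal L$ we have $\|J_h^\top\lambda\|\ge\sigma_*\|\lambda\|$ for all $\lambda$, and some vector $u$ satisfies $\|u\|\le R_*$, $J_hu=0$ and $J_gu\le-\gamma\mathbf 1$.

**Definition 1** (Alignment). For a subspace $E\subset\mathbb R^n$, let $a(E,U)$ be the largest $a\in[0,1]$ such that

$$\|U^\top v\|^2\ge a\|v\|^2\quad\text{for all }v\in E .$$

Let $E_x$ be the span of the gradients of $f$ and of all the constraints at $x$. It has dimension at most $m$. It contains $w$ and $\nabla f+w$ for every choice of multiplier, so it does not matter that the multiplier depends on $U$.

### A. Acceptance Rate

Define

$$K=\max\Big\{\frac{R_*}{\gamma},\ \frac{1+H_gR_*/\gamma}{\sigma_*}\Big\},\qquad \Gamma=K\Big(H_f+\bar LK\max_{\mathcal L}V\Big).$$

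**Theorem 1** (Aligned subspaces are accepted). *Let Assumptions 1–3 hold, and let $x\in\mathcal L$ and $0<L\le\bar L$. If $a=a(E_x,U)>0$, then (2) is feasible and every multiplier satisfies $\|y\|_\infty\le\Gamma/a$.*

*Consequently, if $d\ge m$ and $\Lambda,M\ge2\Gamma$, then a draw is accepted with probability at least some $p_{\rm acc}>0$ that depends only on $n,d,m$.*

*Proof.* For any $y=(\lambda,\mu)$ with $\mu\ge0$, the assumptions give

$$\gamma\|\mu\|_1\le-w^\top u\le R_*\|w\|,\qquad \sigma_*\|\lambda\|\le\|w\|+H_g\|\mu\|_1 .$$

Hence

$$\|y\|_\infty\le K\|w\|. \tag{6}$$

If (2) were infeasible, Farkas' lemma would supply such a $y$ with $U^\top w=0$ and $\lambda^\top h+\mu^\top g>0$. Since $a>0$, this forces $w=0$. Then $y=0$ by (6), a contradiction.

Now let $y$ be a multiplier. Take the inner product of (3) with $U^\top w$ and apply (5) and (6):

$$a\|w\|^2\le\|U^\top w\|^2=-w^\top UU^\top\nabla f-L\,w^\top s\le\big(H_f+\bar LKV(x)\big)\|w\| .$$

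Together with (6), this gives $\|y\|_\infty\le\Gamma/a$.

For the last claim, take an $m$-dimensional subspace $E\supset E_x$. Every $U$ with $a(E,U)>1/2$ is accepted. These matrices form an open set, which is nonempty because $d\ge m$. Its Haar measure is therefore positive, and by invariance it does not depend on $E$. ∎

### B. Descent of the Merit Function

Define

$$C_\Phi=\tfrac12\Big(\ell_f+\tau\sum_i\ell_{h,i}+\tau\sum_i\ell_{g,i}\Big),\qquad c=\inf_tL_t-C_\Phi,\qquad \Phi_*=\min_{\mathcal L}\Phi .$$

**Theorem 2** (One-step decrease). *Let Assumption 1 hold, with $\tau\ge\max\{\Lambda,M\}$ and $c>0$. If $x_t\in\mathcal L$, then $\Phi(x_{t+1})\le\Phi(x_t)-c\|s_t\|^2$. In particular, $x_{t+1}\in\mathcal L$.*

*Proof.* Drop the index $t$. The inner product of (3) with $\alpha$, together with (5), gives $\nabla f^\top s\le-L\|s\|^2+\tau V(x)$. For $\eta\in[0,1]$, (4) gives $h+\eta J_hs=(1-\eta)h$ and $g+\eta J_gs\le(1-\eta)g$. So, as long as the segment $[x,x+\eta s]$ lies in $O$, Taylor's inequality yields

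$$\Phi(x+\eta s)\le f(x)+\eta\nabla f^\top s+(1-\eta)\tau V(x)+\eta^2C_\Phi\|s\|^2\le\Phi(x)-\eta c\|s\|^2 .$$

Thus the segment stays in the closed set $\mathcal L$ until it leaves $O$. A first point outside $O$ would then belong to $\mathcal L\subset O$, which is impossible. We may therefore take $\eta=1$. ∎

### C. Convergence Rate

Call $p_{\rm acc}\in(0,1]$ an *acceptance bound* if, for every $x\in\mathcal L$ and every $L_t$, a draw is accepted with probability at least $p_{\rm acc}$. Theorem 1 supplies one, but the next theorem allows any.

**Theorem 3** (High-probability $O(T^{-1/2})$ rate). *Let Assumptions 1–3 hold, with $\tau\ge\max\{\Lambda,M\}$ and $c>0$. Let $p_{\rm acc}$ be an acceptance bound, let $\rho,\delta\in(0,1)$ and $T\ge1$, and suppose that*

$$d\ge\frac{8}{\rho^2}\Big[m\log\frac{6n}{m}+\log\frac{T}{\delta\,p_{\rm acc}}\Big]. \tag{7}$$

*Then, with probability at least $1-\delta$,*

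$$\frac1T\sum_{t=1}^T\operatorname{gap}(x_t;\lambda_t,\mu_t)\le C_\rho\sqrt{\frac{\Phi(x_0)-\Phi_*}{c\,T}}, \tag{8}$$

*where $C_\rho=\max\big\{\bar L\sqrt{n/((1-\rho)d)},\ H_h,\ H_g,\ MH_g\big\}$.*

*Proof.* By induction and Theorem 2, almost surely every rejection loop ends and every iterate lies in $\mathcal L$. Telescoping gives

$$\sum_{t\ge0}\|s_t\|^2\le\frac{\Phi(x_0)-\Phi_*}{c}. \tag{9}$$

Put $b=(1-\rho)d/n$. Given the past, $U_t$ is a Haar matrix conditioned on an event of probability at least $p_{\rm acc}$. By Lemma 1 in the Appendix and (7),

$$\mathbb P\big(a(E_{x_t},U_t)<b\ \big|\ \text{past}\big)\le\frac1{p_{\rm acc}}\Big(\frac{6n}{m}\Big)^me^{-\rho^2d/8}\le\frac\delta T. \tag{10}$$

So with probability at least $1-\delta$, the alignment is at least $b$ for all $t=1,\dots,T$. At each such iteration, (3) gives $\sqrt b\,\|\nabla f+w\|\le\bar L\|s_t\|$, and (4) gives

$$|h_i|\le H_h\|s_t\|,\qquad [g_i]_+\le H_g\|s_t\|,\qquad |\mu_ig_i|=\mu_i|\nabla g_i^\top s_t|\le MH_g\|s_t\| .$$

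Hence $\operatorname{gap}(x_t;\lambda_t,\mu_t)\le C_\rho\|s_t\|$. The Cauchy–Schwarz inequality and (9) give (8). ∎

The same proof applies to the average over $t=0,\dots,T-1$.

**Remark 1** (Recovering the original theorem). Theorem 4 of [1] asserts (8), with the same $C_\rho$, under the condition

$$d\ge\frac{32}{\rho^2}\Big[m\log\frac{12n}{\rho m}+\log\frac{T}{\delta\,p_{\rm acc}}\Big]. \tag{11}$$

This implies (7) term by term, so Theorem 3 contains that result for every valid choice of its unspecified constants $\Lambda^*,M^*,p_{\rm acc}$. Both conditions force $d\ge m$. Theorem 1 therefore shows that such constants exist, with $\Lambda^*=M^*=2\Gamma$.

**Remark 2** (Removing the acceptance probability). If $\Lambda,M\ge\Gamma/b$, then $p_{\rm acc}$ may be deleted from (7). Indeed, Lemma 1 then shows that the event $\{a\ge b\}$ has probability at least $1-\delta/T$, and Theorem 1 shows that it implies acceptance. Conditioning on acceptance can only increase its probability. Hence (10) holds without the factor $1/p_{\rm acc}$.

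**Remark 3** (On the penalty parameter). As in [1], the thresholds depend on $\tau$ through $\mathcal L$, so their compatibility with $\tau\ge\max\{\Lambda,M\}$ is a hypothesis. It can always be met from a feasible $x_0$ with $L_t=C_\Phi+1$. In that case $\mathcal L$ shrinks as $\tau$ grows, and $\tau V\le f(x_0)-f$ on $\mathcal L$. So $\Gamma$ stays bounded as $\tau\to\infty$.

## V. Examples

Two examples explain the form of the statements. The proof does not use them.

### A. Dependence of the Constants

Let $f(x)=\frac12\|x\|^2$, with the single constraint $e_1^\top x+1=0$. At $x=0$ we have $a=\|U^\top e_1\|^2$, and (3)–(4) give $\lambda=L/a$. The order $1/a$ in Theorem 1 is therefore sharp. By Markov's inequality, the acceptance probability is at most $\Lambda d/(Ln)$. Thus the thresholds and $p_{\rm acc}$ cannot all be chosen independently of $L$ and the dimensions.

### B. The Number of Constraints

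The proof in [1] uses a matrix in $\mathrm{St}(n,m)$ and so presupposes $m\le n$. Some such restriction is necessary, because the right side of (11) tends to $-\infty$ as $m\to\infty$.

To see this, take $n=2$, $d=1$, $f(x)=\frac12\|x\|^2$, $L_t=1$ and $\|x_0\|=1$, with $m-1$ copies of the constraint $e_1^\top x\le2$. Every draw is accepted with zero multipliers, $x_{t+1}=(I-U_tU_t^\top)x_t$, and the gap is $\|x_t\|$. Neither side of (8) depends on $m$. Fix $T$ so that the right side is below $1/2$. With positive probability $\|x_t\|>1/2$ for all $t\le T$. The conclusion therefore fails for small $\delta$, although (11) holds once $m$ is large.

## VI. Conclusion and Future Work

The convergence theorem for random-subspace SQP follows from the classical merit-function argument and one tail bound on the alignment, which an elementary moment comparison provides. Like [1], we have treated only the exact reduced model. The explicit multiplier bound $\Gamma/a$ may help in extending the analysis to finite-difference derivatives.

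## Appendix

**Lemma 1** (Alignment of a random subspace). *Let $E\subset\mathbb R^n$ be a fixed subspace with $\dim E\le m\le n$, let $U$ be Haar on $\mathrm{St}(n,d)$, and let $\rho\in(0,1)$. With $b=(1-\rho)d/n$,*

$$\mathbb P\big(a(E,U)<b\big)\le\Big(\frac{6n}{m}\Big)^me^{-\rho^2d/8}.$$

*Proof.* Enlarging $E$ can only decrease $a=a(E,U)$, so assume $\dim E=m$. Let $k=\lceil\rho n/4\rceil$. The $k$th moment of a chi-square variable with $r$ degrees of freedom is $\chi_r=\prod_{j=0}^{k-1}(r+2j)$.

Let $Q=I-UU^\top$, an orthogonal projector of rank $n-d$. By rotation invariance, there is a constant $\beta$ with $\mathbb E_U\|Qz\|^{2k}=\beta\|z\|^{2k}$ for every $z\in\mathbb R^n$. Averaging over a standard Gaussian $z$ in $\mathbb R^n$ shows that $\beta=\chi_{n-d}/\chi_n$.

For fixed $U$, the nonnegative quadratic form $\|Qz\|^2=\|z\|^2-\|U^\top z\|^2$ on $E$ has largest eigenvalue $1-a$. If $v\in E$ is a corresponding unit eigenvector, then

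$$(1-a)(v^\top z)^2\le\|Qz\|^2\quad\text{for all }z\in E .$$

Raise this to the power $k$ and average, first over a standard Gaussian $z$ in $E$ and then over $U$. The result is $\chi_1\,\mathbb E(1-a)^k\le\beta\chi_m$, that is,

$$\mathbb E(1-a)^k\le\prod_{j=0}^{k-1}\frac{m+2j}{1+2j}\ \prod_{j=0}^{k-1}\Big(1-\frac d{n+2j}\Big).$$

Since $m,k\le n$, the first product is at most

$$\prod_{j=0}^{k-1}\Big(1+\frac m{j+1}\Big)=\binom{m+k}{m}\le\Big(\frac{2en}{m}\Big)^m\le\Big(\frac{6n}m\Big)^m .$$

Since $2j\le\rho n/2$, each factor of the second product is at most

$$1-\Big(1-\frac\rho2\Big)\frac dn=1-b-\frac{\rho d}{2n}\le(1-b)\,e^{-\rho d/(2n)} .$$

Markov's inequality and $k\ge\rho n/4$ now give

$$\mathbb P(a<b)\le\frac{\mathbb E(1-a)^k}{(1-b)^k}\le\Big(\frac{6n}m\Big)^me^{-\rho^2d/8}.\qquad\blacksquare$$
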